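\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\CB}{C_{\mathcal{B}}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\os}{\omega_i^{\ast}}
\newcommand{\Cst}{C_{\mathtt{stab}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Two-level Restricted Additive Schwarz with MS-GFEM Coarse Spaces for
Helmholtz Problems: a Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
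\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for the two-level restricted
additive Schwarz (RAS) preconditioner of Ma, Alber, Scheichl and Zhang for
Helmholtz problems with $L^\infty$ coefficients. Its coarse space comes from the
multiscale spectral generalized finite element method (MS-GFEM). Let $k$ be the
wavenumber, $h$ the smallest element diameter, $\kappa^{-1}$ the inf-sup constant
of the fine problem, and $\rho^2$ the largest discarded eigenvalue. We assume
generous overlap, bounded overlap numbers and oversampling ratios, oversampling
domains smaller than a small multiple of $k^{-1}$, and $\kappa\rho$ small. If the
coarse space is closed under complex conjugation, the error propagation operator
has norm $O((kh)^{-1/2}\rho)$, and the Richardson iteration and GMRES converge at
least at this rate. This is the bound stated by those authors, with two
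subdomain-dependent factors removed. All local problems are treated with one
Friedrichs inequality.

For the MS-GFEM space without its conjugates we prove the same bounds with an
extra factor $\sqrt\kappa$. A constant-coefficient example shows that this factor
cannot be removed, so the original statement needs one of these two corrections.
\end{abstract}

\noindent{\bf MSC Classes:} {\tt 65N30, 65N55, 65F10}

\section{Introduction}
Finite element discretizations of the high-frequency Helmholtz equation produce
large, indefinite, non-Hermitian linear systems. Schwarz methods split such a
system into small independent problems. When the subdomains are shorter than a
wavelength, however, the local solves do not see the propagation of waves across
the domain, and this task falls to the coarse space.

Coarse spaces built from local eigenproblems are well understood for positive
definite problems \cite{GenEO}. In MS-GFEM \cite{BL} the eigenproblems are posed
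on spaces of local solutions, and Strehlow, Ma and Scheichl \cite{SMS} showed
that the approximation error of that method bounds the convergence rate of an
associated RAS iteration. For the Helmholtz equation, MS-GFEM was developed in
\cite{MAS}, and Hu and Li \cite{HL} analyzed a closely related preconditioner
through its field of values. Other spectral coarse spaces are studied in
\cite{HkGenEO,NP}, and an edge multiscale coarse space in \cite{FGLL}. Galkowski
and Spence \cite{GS} give a general theory for a different hybrid preconditioner,
with the accuracy of the coarse solve as a hypothesis.

The main theorem of Ma, Alber, Scheichl and Zhang \cite[Theorem~3.8]{MASZ}
concerns the MS-GFEM preconditioner for heterogeneous Helmholtz problems. It
states that, under two resolution conditions, GMRES converges at an explicit rate
proportional to $(kh)^{-1/2}$ and to the eigenvalue tolerance. The proof rests on
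a local inf-sup assumption, a local stability lemma adapted from \cite{HL},
approximation and quasi-optimality results from \cite{MAS}, and a comparison of
GMRES with the Richardson iteration from \cite{SMS}.

In this paper we give a direct proof, which occupies Section~\ref{sec:theory} and
a few lines of Section~\ref{sec:ras}. It uses none of those results, only
standard trace and inverse inequalities. There are three simplifications. First,
a Friedrichs inequality with explicit constants shows that the local impedance
form controls both the energy norm and the trace on the artificial boundary. The
local error equation involves its test function only through that trace. Testing
it with the error therefore gives the local estimate, with no local inf-sup
assumption, no trace inequality on subdomains, and no dependence on their shape.
Second, one approximation lemma serves for the impedance preconditioner, for its
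Dirichlet variant and for the duality argument. Third, the GMRES bound follows
from a single residual polynomial, which also removes a prefactor.

The proof exposes a point at which the statement in \cite{MASZ} must be
corrected. The MS-GFEM functions satisfy the impedance condition of the given
problem, whereas a duality argument needs that of the adjoint problem. The two
are exchanged by complex conjugation. In \cite{MASZ} the coarse solve is
described both as a Galerkin projection and by a matrix formula with plain
transposes, and these agree exactly when the coarse space is closed under
conjugation. For such coarse spaces we prove the stated bounds, in a sharper
form. Closure can always be arranged by adding the conjugates of the basis
functions from boundary subdomains. For the Galerkin projection onto the
unenlarged space \emph{we do not prove the stated bounds, because they are false
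in general}. We prove them with an extra factor $\sqrt\kappa$, where
$\kappa^{-1}$ is the fine-scale inf-sup constant, and show that this factor is
sharp. Throughout, the thresholds in the resolution conditions may depend on the
overlap numbers and the oversampling ratio, and $h$ is the smallest element
diameter.

Several ingredients are due to others. The scaling estimate for the nodal
extension is from \cite[Lemma~4.4]{HL}. The closest precedent for our local
argument is \cite[Lemmas~3.1 and~3.4]{FGLL}, where a Friedrichs inequality gives
coercivity for constant coefficients and a modified impedance parameter; that
proof also uses trace inequalities on subdomains. The duality argument is
Schatz's \cite{Schatz}, and it has been applied to spaces of local solutions in
\cite{CHW,HL,MAS}. The device of adding complex conjugates is due to Chen, Hou
and Wang \cite{CHW}. The passage from a norm bound to GMRES is standard; see, for
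instance, \cite{GS}.

Section~\ref{sec:msgfem} defines the coarse space and proves the estimates for
it. Section~\ref{sec:ras} introduces the preconditioner and proves the main
theorem. Section~\ref{sec:example} contains the sharpness example, on which the
proof does not depend, and Section~\ref{sec:concl} concludes.

\section{MS-GFEM for discrete Helmholtz problems}\label{sec:msgfem}

\subsection{Problem setting and discretization}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or
polyhedron with boundary $\Gamma$, and let $k\ge k_0>0$. The matrix field $A$ is
real, symmetric, bounded and uniformly elliptic, $V$ is measurable with
$0<V_{\min}\le V\le V_{\max}$, and $0\le\beta\in L^\infty(\Gamma)$. We write
$(\cdot,\cdot)_D$ and $\|\cdot\|_{0,D}$ for the inner product and norm of
$L^2(D)$, and omit $D$ when $D=\Omega$. The Helmholtz form and the energy norms
are
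\begin{gather*}
\B(u,w)=(A\nabla u,\nabla w)-k^2(V^2u,w)-\ii k(\beta u,w)_\Gamma,\\
|u|_D^2=(A\nabla u,\nabla u)_D,\qquad \|u\|_D^2=|u|_D^2+k^2\|Vu\|_{0,D}^2 .
\end{gather*}
Distances and operator norms refer to $\|\cdot\|$. The trace inequality
\begin{equation}\label{eq:trace}
\|w\|_{0,\Gamma}^2\le C_\Omega\|w\|_0\|w\|_{H^1(\Omega)}
\end{equation}
(see \cite[Theorem~1.5.1.10]{Grisvard}) gives $|\B(u,w)|\le\CB\|u\|\,\|w\|$ with
$\CB$ independent of $k$. We also note that
\begin{equation}\label{eq:sym}
\B(u,w)=\B(\overline w,\overline u),\qquad
\B(u,w)=\overline{\B(w,u)}-2\ii k(\beta u,w)_\Gamma .
\end{equation}

Let $U_h$ be the complex Lagrange space of degree $p$ on a shape-regular
simplicial mesh, and $I_h$ the nodal interpolation. An element $K$ has diameter
$h_K$, and $h=\min_Kh_K$. On quasi-uniform meshes, which are assumed in the lemma
of \cite{HL} used by \cite{MASZ}, $h$ is comparable to the mesh size. Given an
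antilinear functional $F$, we seek $u_h\in U_h$ with $\B(u_h,w)=F(w)$ for all
$w\in U_h$.

\begin{assumption}\label{ass:infsup}
For some $\kappa\ge1$ and all $v\in U_h$,
$\ \|v\|\le\kappa\sup_{0\ne w\in U_h}|\B(v,w)|/\|w\|$.
\end{assumption}

This is \cite[Assumption~2.4]{MASZ}. There $\kappa$ is a multiple of $1+k\Cst$,
where $\Cst$ bounds the continuous solution operator from $L^2(\Omega)$ to the
energy norm. Taking the source and the test function equal to $1$ shows that
$k\Cst\ge(\CB V_{\max})^{-1}$, so $\kappa$ is then comparable to $k\Cst$.

\subsection{Local solves and the coarse space}
Let $\{\omega_i\}_{i=1}^N$ cover $\Omega$, and let $\os\supseteq\omega_i$ be
Lipschitz oversampling domains. All these sets are unions of elements. Put
$\Sigma_i=\partial\os\cap\Omega$, $H_i^\ast=\diam\os$, $H^\ast=\max_iH_i^\ast$,
and $\Theta=\max_iH_i^\ast/\diam\omega_i$. Let $\widetilde\omega_i^\ast$ be the
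union of the elements that touch $\overline{\os}$. Each element lies in at most
$\xi$ of the $\omega_i$ and at most $\xi^\ast$ of the $\widetilde\omega_i^\ast$.
We fix Lipschitz functions $\chi_i$ on $\overline\Omega$ with
\begin{equation}\label{eq:pou}
0\le\chi_i\le1,\quad\operatorname{supp}\chi_i\subseteq\overline{\omega_i},\quad
\sum_i\chi_i=1,\quad|\nabla\chi_i|\le C_\chi/\diam\omega_i .
\end{equation}
The constant in $a\lesssim b$ depends only on $\Omega$, $k_0$, $p$, $C_\chi$, the
shape regularity of the mesh and the coefficient bounds; $a\sim b$ means
$a\lesssim b\lesssim a$. Constants denoted by $C_\ast$ may also depend on $\xi$,
$\xi^\ast$ and $\Theta$.

Let $U_i$ consist of the restrictions of $U_h$ to $\os$. For $w\in U_i$, let
$E_iw\in U_h$ be the extension that vanishes at all nodes outside
$\overline{\os}$, and let $P_iw=I_h(\chi_iw)\in U_h$. We regard
$U_i^0=\{w\in U_i:w=0\text{ on }\Sigma_i\}$ as a subspace of $U_h$. Writing
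$\B_D$ for the contribution to $\B$ of a union $D$ of elements, including their
facets on $\Gamma$, we set
\[
\B_i(u,w)=\B_{\os}(u,w)-\ii k(Vu,w)_{\Sigma_i},\qquad
\Hs_i=\{u\in U_i:\B_i(u,w)=0\ \ \forall w\in U_i^0\}.
\]
For $v\in U_h$, the impedance solve $\pi_iv\in U_i$ and the Dirichlet solve
$\pi_i^0v\in U_i^0$ are defined by
\begin{equation}\label{eq:local}
\B_i(\pi_iv,w)=\B(v,E_iw)\quad\forall w\in U_i,\qquad
\B(\pi_i^0v,w)=\B(v,w)\quad\forall w\in U_i^0 .
\end{equation}

As in \cite{MASZ}, we take $|\cdot|_{\os}$ as the norm of $\Hs_i$. It is a norm
as soon as $U_i^0$ contains a hat function, since no nonzero constant then
belongs to $\Hs_i$. Let $\lambda_{i,1}\ge\lambda_{i,2}\ge\dots$ be the eigenvalues
of $P_i^\ast P_i$ for $P_i:\Hs_i\to(U_h,\|\cdot\|)$, continued by zeros, and let
$\phi_{i,l}$ be orthonormal eigenfunctions. Given integers $n_i\ge0$, the MS-GFEM
space and the eigenvalue tolerance are
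\[
S_n=\operatorname{span}\{P_i\phi_{i,l}:1\le i\le N,\ 1\le l\le n_i\},\qquad
\rho=\max_i\lambda_{i,n_i+1}^{1/2}.
\]
The coarse space $S$ is any subspace with $S_n\subseteq S\subseteq U_h$. The
Galerkin projection $\pi_S$ onto $S$ is defined by $\B(y-\pi_Sy,w)=0$ for all
$w\in S$.

\begin{remark}
The choices of interest are $S=S_n$ and $S=S_n+\overline{S_n}$. If $\os$ has no
facet on $\Gamma$, its eigenproblem is real and the $\phi_{i,l}$ can be taken
real. The second choice then only doubles the number of basis functions from
boundary subdomains, and it needs no further local solves or eigensolves.
\end{remark}

\begin{assumption}\label{ass:res}
$kH^\ast\le c$ and $\kappa\rho\le c$, where $c\in(0,1]$ is sufficiently small,
depending on the same quantities as $C_\ast$.
\end{assumption}

These are the resolution conditions of \cite[Theorem~2.20]{MASZ}, where the
thresholds are left implicit. For uniform decompositions, comparing volumes gives
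$\Theta^d\le C\xi^\ast$, so the dependence on $\Theta$ then amounts to a
dependence on $\xi^\ast$.

\subsection{Convergence theory}\label{sec:theory}
Assumptions~\ref{ass:infsup} and~\ref{ass:res} hold throughout this subsection.
In particular $kh_K\le1$ for every element. We begin with the inequality on which
the local estimates rest.

\begin{lemma}\label{lem:coer}
Every $w\in U_i$ satisfies
\begin{gather}
\|w\|_{0,\os}^2\le 2H_i^\ast\|w\|_{0,\Sigma_i}^2
+4(H_i^\ast)^2\|\nabla w\|_{0,\os}^2,\label{eq:fried}\\
\tfrac12\big(\|w\|_{\os}^2+k\|V^{1/2}w\|_{0,\Sigma_i}^2\big)
\le\re\B_i(w,w)+k\|V^{1/2}w\|_{0,\Sigma_i}^2\le\sqrt2\,|\B_i(w,w)|.
\label{eq:coer}
\end{gather}
In particular, both problems in \eqref{eq:local} are uniquely solvable.
\end{lemma}

\begin{proof}
Since $H_i^\ast\le c/k_0$, the set $\partial\os\cap\Gamma$ lies in one Lipschitz
chart of $\Gamma$. Hence some unit vector $\mathbf a$ satisfies
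$\mathbf a\cdot\mathbf n\le0$ a.e.\ on this set, where $\mathbf n$ is the outer
normal. Let $t(x)=\mathbf a\cdot x-\inf_{x'\in\os}\mathbf a\cdot x'$, so that
$0\le t\le H_i^\ast$ on $\os$. The divergence theorem for $t|w|^2\mathbf a$ gives
\[
\|w\|_{0,\os}^2\le H_i^\ast\|w\|_{0,\Sigma_i}^2
+2H_i^\ast\|w\|_{0,\os}\|\nabla w\|_{0,\os},
\]
and Young's inequality gives \eqref{eq:fried}. Put
$X=|w|_{\os}^2+k\|V^{1/2}w\|_{0,\Sigma_i}^2$ and $Y=k^2\|Vw\|_{0,\os}^2$. By
\eqref{eq:fried}, $Y\lesssim cX$, so $Y\le X/3$. The first inequality in
\eqref{eq:coer} reads $\frac12(X+Y)\le X-Y$ and therefore holds. The second
follows from $k\|V^{1/2}w\|_{0,\Sigma_i}^2\le-\im\B_i(w,w)$.
\end{proof}

Next we bound the local solves. For $v\in U_h$ put
$\sigma(v)=(\sum_i\|\pi_i^0v\|^2)^{1/2}$.

\begin{lemma}\label{lem:local}
Let $v\in U_h$. On $\os$, the functions $v-\pi_iv$ and $v-\pi_i^0v$ belong to
$\Hs_i$, and
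\begin{equation}\label{eq:imp}
\|v-\pi_iv\|_{\os}\lesssim(kh)^{-1/2}\|v\|_{\widetilde\omega_i^\ast}.
\end{equation}
Moreover, $s=\sum_i\pi_i^0v$ satisfies
\begin{equation}\label{eq:dir}
\sigma(v)^2\le2\re\B(v,s),\qquad\|s\|\le\sqrt{\xi^\ast}\,\sigma(v),\qquad
\|s\|_0\lesssim\sqrt{\xi^\ast}\,H^\ast\sigma(v).
\end{equation}
\end{lemma}

\begin{proof}
Membership in $\Hs_i$ follows by taking $w\in U_i^0$ in \eqref{eq:local}. For
$u=v-\pi_iv$ and any $w\in U_i$,
\[
\B_i(u,w)=-\ii k(Vv,w)_{\Sigma_i}-\sum_{K}\B_K(v,E_iw),
\]
where $K$ runs over the elements of $\widetilde\omega_i^\ast$ outside $\os$. The
inverse inequalities $\|\nabla q\|_{0,K}\lesssim h_K^{-1}\|q\|_{0,K}$ and
$\|q\|_{0,\partial K}\lesssim h_K^{-1/2}\|q\|_{0,K}$, valid for polynomials $q$ of
degree at most $p$ on any element, give
\[
k\|v\|_{0,\Sigma_i}\lesssim h^{-1/2}\|v\|_{\os},\qquad
|\B_K(v,E_iw)|\lesssim h_K^{-1}\|v\|_K\|E_iw\|_{0,K}.
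\]
On the elements $K$ in the sum, $E_iw$ vanishes at all nodes except those on
$\overline{\Sigma_i}$. Comparing $L^2$ norms with nodal values yields
$\sum_Kh_K^{-2}\|E_iw\|_{0,K}^2\lesssim h^{-1}\|w\|_{0,\Sigma_i}^2$. Thus
\[
|\B_i(u,w)|\lesssim(kh)^{-1/2}\|v\|_{\widetilde\omega_i^\ast}\;
k^{1/2}\|w\|_{0,\Sigma_i}.
\]
Take $w=u$. The last factor is absorbed by the left-hand side of
\eqref{eq:coer}, which proves \eqref{eq:imp}.

For $w=\pi_i^0v$, \eqref{eq:coer} reads $\|w\|^2\le2\re\B(w,w)=2\re\B(v,w)$.
Summing over $i$ gives the first bound in \eqref{eq:dir}. The other two follow
from the pointwise Cauchy--Schwarz inequality and \eqref{eq:fried}.
\end{proof}

Since $\sum_iP_iv=v$, the errors left by the one-level methods are
\[
Tv:=v-\sum_iP_i\pi_iv=\sum_iP_i(v-\pi_iv),\qquad
T^0v:=v-\sum_iP_i\pi_i^0v=\sum_iP_i(v-\pi_i^0v).
\]

\begin{lemma}\label{lem:approx}
For all $v\in U_h$,
\begin{gather}
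\dist(Tv,S)\lesssim\sqrt{\xi\xi^\ast}\,(kh)^{-1/2}\rho\,\|v\|,\qquad
\dist(T^0v,S)\lesssim\sqrt{\xi\xi^\ast}\,\rho\,\|v\|,\label{eq:T}\\
\dist(v,S)\le C_\ast\big(\rho\|v\|+\sigma(v)\big).\label{eq:dist}
\end{gather}
\end{lemma}

\begin{proof}
Let $u_i\in\Hs_i$, and let $u_i'$ be obtained from $u_i$ by deleting the first
$n_i$ terms of its eigenfunction expansion. Then $P_i(u_i-u_i')\in S$ and
$\|P_iu_i'\|\le\rho|u_i|_{\os}$. As $P_iu_i'$ vanishes outside $\omega_i$,
\[
\dist\Big(\sum_iP_iu_i,S\Big)^2\le\xi\sum_i\|P_iu_i'\|^2
\le\xi\rho^2\sum_i\|u_i\|_{\os}^2 .
\]
Now \eqref{eq:T} follows from \eqref{eq:imp} and from the bound
$\sigma(v)\le2\CB\sqrt{\xi^\ast}\|v\|$ contained in \eqref{eq:dir}.

On an element $K\subset\omega_i$, the function $\chi_i$ differs from a constant
in $[0,1]$ by at most $C_\chi h_K/\diam\omega_i$. The inverse inequality
therefore gives
\begin{equation}\label{eq:P}
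\|P_iw\|\lesssim\|w\|_{\omega_i}+(\diam\omega_i)^{-1}\|w\|_{0,\omega_i}
\qquad\forall w\in U_i .
\end{equation}
By \eqref{eq:fried}, $\|P_iw\|\lesssim\Theta\|w\|$ for $w\in U_i^0$. Hence
$\|v-T^0v\|\lesssim\sqrt\xi\,\Theta\,\sigma(v)$, and \eqref{eq:dist} follows from
\eqref{eq:T}.
\end{proof}

We can now prove that the coarse solve is quasi-optimal.

\begin{theorem}\label{thm:qo}
The projection $\pi_S$ is well defined, and the following hold for all
$y\in U_h$.
\begin{itemize}
\item[(i)] There is a unique $e^\ast\in y+S$ with $\B(w,e^\ast)=0$ for all
$w\in S$, and $\|e^\ast\|\le2\CB\dist(y,S)$.
\item[(ii)] If $S=\overline S$, then $\|y-\pi_Sy\|\le2\CB\dist(y,S)$.
\item[(iii)] In general, $\|y-\pi_Sy\|\lesssim\sqrt\kappa\,\dist(y,S)$.
\end{itemize}
\end{theorem}

\begin{proof}
Given $e\in U_h$, let $z\in U_h$ solve $\B(z,w)=2k^2(V^2e,w)$ for all $w\in U_h$.
Then $\|z\|\le2\kappa\|e\|$, and \eqref{eq:dir} gives
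$\sigma(z)\le C_\ast kH^\ast\|e\|$. By \eqref{eq:dist} and
Assumption~\ref{ass:res}, the second of the following relations holds; the first
is the definition of $z$ with $w=e$:
\begin{equation}\label{eq:z}
\|e\|^2=\re\B(e+z,e),\qquad\dist(z,S)\le\|e\|/(2\CB).
\end{equation}

(i) Suppose that $e\in y+S$ and $\B(w,e)=0$ for all $w\in S$. We may subtract any
element of $S$ from $e+z$ in \eqref{eq:z}, so
$\|e\|^2\le\CB\dist(y,S)\|e\|+\frac12\|e\|^2$. This is the stated bound. With
$y=0$ it shows that the square matrix of $\B$ on $S\times S$ is invertible, so
$e^\ast$ and $\pi_S$ are well defined.

(ii) Let $e=y-\pi_Sy$. By \eqref{eq:sym}, $\B(w,\overline e)=\B(e,\overline w)=0$
for all $w\in S$. Apply (i) to $\overline y$.

(iii) Let $e=y-\pi_Sy$. Since $e-e^\ast\in S$, we have
$\B(e,e)=\B(e,e^\ast)=\B(e^\ast,e^\ast)$. Taking imaginary parts here and in
$\B(z,z)=2k^2(V^2e,z)$ gives
\[
k\|\beta^{1/2}e\|_{0,\Gamma}^2\le\CB\|e^\ast\|^2,\qquad
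k\|\beta^{1/2}z\|_{0,\Gamma}^2\le4\kappa\|e\|^2 .
\]
Also $|\B(e,z)|\le\CB\|e\|\dist(z,S)\le\frac12\|e\|^2$. By \eqref{eq:z} and
\eqref{eq:sym},
\[
\|e\|^2\le|\B(e,e^\ast)|+|\B(e,z)|+2k|(\beta z,e)_\Gamma|
\le\tfrac12\|e\|^2+\big(\CB+4\sqrt{\CB\kappa}\big)\|e\|\,\|e^\ast\|,
\]
and (i) completes the proof.
\end{proof}

\section{Two-level RAS methods based on MS-GFEM}\label{sec:ras}

\subsection{The preconditioner}
One-level RAS followed by a coarse correction defines the MS-GFEM map
\begin{equation}\label{eq:G}
G=\sum_iP_i\pi_i+\pi_S\Big(I-\sum_iP_i\pi_i\Big),\qquad\text{so that}\qquad
I-G=(I-\pi_S)T .
\end{equation}
Use bold letters for matrices in the nodal bases, with
$\mathbf w^\ast\mathbf B\mathbf v=\B(v,w)$, and let the columns of $\mathbf E_0$
be a basis of $S$. Then $\mathbf G=\mathbf M^{-1}\mathbf B$, where
\[
\mathbf M^{-1}=\mathbf N+\mathbf E_0(\mathbf E_0^\ast\mathbf B\mathbf E_0)^{-1}
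\mathbf E_0^\ast(\mathbf I-\mathbf B\mathbf N),\qquad
\mathbf N=\sum_i\mathbf P_i\mathbf B_i^{-1}\mathbf E_i^\top .
\]

\begin{remark}
In \cite{MASZ}, $G$ is defined by \eqref{eq:G} with $S=S_n$, and its matrix is
written with $\mathbf E_0^\top$ in place of $\mathbf E_0^\ast$. The plain
transpose means testing with $\overline S$. Since $\B$ is nondegenerate on $U_h$,
the two coarse projections coincide if and only if $S=\overline S$. When
$S\ne\overline S$ we follow the definition \eqref{eq:G}, and make no claim about
the operator with plain transposes.
\end{remark}

\subsection{Convergence of the Richardson iteration and of GMRES}
The Richardson iteration is $u^{j+1}=u^j+G(u_h-u^j)$. GMRES for
$\mathbf M^{-1}\mathbf B\mathbf u=\mathbf M^{-1}\mathbf F$ is run in an inner
product norm $\|\cdot\|_b$, and we let $b_1,b_2>0$ satisfy
$b_1\|v\|_b\le\|v\|\le b_2\|v\|_b$ on $U_h$. Its $j$th preconditioned residual
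$r_j$ has the least $b$-norm among the vectors $q(G)r_0$, where $q$ is a
polynomial of degree at most $j$ with $q(0)=1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:infsup} and~\ref{ass:res} hold, and let
$S_n\subseteq S\subseteq U_h$. Then $G$ is well defined, and for a constant
$C\lesssim1$,
\begin{equation}\label{eq:main}
\|I-G\|\le\Lambda:=C\,Q\sqrt{\xi\xi^\ast}\,(kh)^{-1/2}\rho,\qquad
Q=\begin{cases}1&\text{if }S=\overline S,\\ \sqrt\kappa&\text{otherwise.}\end{cases}
\end{equation}
The Richardson iterates and the GMRES residuals satisfy
\[
\|u_h-u^{j+1}\|\le\Lambda\|u_h-u^j\|,\qquad
\|r_j\|_b\le\frac{b_2}{b_1}\,\Lambda^j\|r_0\|_b .
\]
If $\Lambda<1$, then $\|G\|\,\|G^{-1}\|\le(1+\Lambda)/(1-\Lambda)$. If $\pi_i$ is
replaced by $\pi_i^0$, all of this holds without the factor $(kh)^{-1/2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:G} and Theorem~\ref{thm:qo}, $\|(I-G)v\|\lesssim Q\dist(Tv,S)$, and
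\eqref{eq:T} gives \eqref{eq:main}. For Dirichlet solves, replace $T$ by $T^0$.
The Richardson error is multiplied by $I-G$ at each step. The choice
$q(t)=(1-t)^j$ gives
\[
b_1\|r_j\|_b\le\|(I-G)^jr_0\|\le\Lambda^jb_2\|r_0\|_b .
\]
Finally, $(1-\Lambda)\|v\|\le\|Gv\|\le(1+\Lambda)\|v\|$ for all $v\in U_h$.
\end{proof}

\begin{remark}
The rate stated in \cite[Corollary~2.21 and Theorem~3.8]{MASZ} is a constant
multiple of
\begin{equation}\label{eq:old}
\sqrt{\xi\xi^\ast}\,(kh)^{-1/2}\max_i\Big[(1+kC_{\mathtt{stab},i})
\big(1+(kH_i^\ast)^{-1}\big)^{3/2}\lambda_{i,n_i+1}^{1/2}\Big],
\end{equation}
where $C_{\mathtt{stab},i}$ is a local stability constant. The GMRES bound there
has the further factor $(1+\Lambda)/(1-\Lambda)$. All the additional factors are
at least $1$, so Theorem~\ref{thm:main} implies those bounds when
$S=\overline S$. In the regime $\kappa\sim k$, $\rho\sim k^{-1}$,
$h\sim k^{-1-\gamma}$, with bounded overlap, we obtain
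$\Lambda\sim k^{-1+\gamma/2}$ if $S=\overline S$ and
$\Lambda\sim k^{-(1-\gamma)/2}$ otherwise. The exponential decay of the
eigenvalues \cite{MAS} determines how large the $n_i$ must be to reach a given
$\rho$. It is a separate result and is not used here.
\end{remark}

\section{A constant-coefficient example}\label{sec:example}
We now show that the factor $\sqrt\kappa$ is needed for $S=S_n$. Let
$\Omega=(0,1)^2$, $A=I$, $V=\beta=1$, $p=1$ and $k\ge1$. We use uniform square
grids with each square cut along the same diagonal, and let $h$ denote the grid
spacing. Since $\Omega$ is star-shaped with respect to a disk, there is $h_0(k)$
such that Assumption~\ref{ass:infsup} holds with $\kappa\sim k$ for all
$h<h_0(k)$ \cite[Theorem~2.8(ii)]{GSZ}. Consequently, for fixed $k$, finite
element solutions of the problem and of its adjoint converge in $H^1(\Omega)$ as
$h\to0$. All implied constants in this section are absolute.

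\begin{proposition}\label{prop:sharp}
Fix a sufficiently small $\theta>0$. Let $H^{-1}$ be a sufficiently large
integer, $k=\theta/H$, and $H/h$ a sufficiently large multiple of $8$. There are
decompositions with $kH_i^\ast\sim\theta$, with $\xi,\xi^\ast,\Theta,C_\chi
\lesssim1$ and with $\rho>0$ arbitrarily small, such that for $S=S_n$ and some
$v\ne0$,
\begin{equation}\label{eq:lower}
\|(I-G)v\|\gtrsim\theta\,k^{1/2}(kh)^{-1/2}\rho\,\|v\| .
\end{equation}
The same lower bound holds for $\|r_1\|$ when GMRES is run in the energy norm
with $r_0=v$.
\end{proposition}

\begin{proof}
\emph{Step 1: the decomposition.} Divide $\Omega$ into squares of side $H$.
Within $\Omega$, enlarge each square by $H/4$ on every side to get $\omega_i$ and
by $H/2$ to get $\os$, and choose $\chi_i$ as in \eqref{eq:pou}. Keep all
eigenfunctions with positive eigenvalues. The coarse space is then
$S^0=\sum_iP_i\Hs_i$, and the tolerance is zero.

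Let $\mathbf x_j=(0,(j+\frac12)H)$ for the integers $j$ with
$(j+\frac12)H\in[\frac14,\frac34]$, and put
\[
D_j=\{x\in\Omega:|x-\mathbf x_j|_\infty<H/4\},\qquad
b_j=I_h\max\{0,\,1-8|x-\mathbf x_j|_\infty/H\},\qquad b=\sum_jb_j .
\]
Each $D_j$ meets only one $\omega_i$. So on $D_j$ every $w\in S^0$ coincides with
an element of $\Hs_i$, and
\begin{equation}\label{eq:harm}
\B(w,y)=0\qquad\text{for all }w\in S^0\text{ and all }y\in U_h
\text{ vanishing outside }\textstyle\bigcup_jD_j .
\end{equation}

For small $\varepsilon>0$, replace each $\chi_i$ by $(1-\varepsilon b)\chi_i$,
again keeping all eigenfunctions with positive eigenvalues. Add the subdomains
$\{x\in\Omega:|x-\mathbf x_j|_\infty<H/8\}$, with weights $\varepsilon b_j$,
oversampling domains $D_j$ and $n_j=0$. The index $j$ always refers to these new
subdomains. The MS-GFEM space becomes
$S^\varepsilon=\{I_h((1-\varepsilon b)w):w\in S^0\}$, and by continuity
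$\pi_{S^\varepsilon}\to\pi_{S^0}$ as $\varepsilon\to0$. The old subdomains
contribute to $Tv$ only elements of $S^\varepsilon$. Hence, for every $v\in U_h$,
\begin{equation}\label{eq:eps}
(I-G)v=\varepsilon(I-\pi_{S^\varepsilon})y,\qquad
y=\sum_jI_h\big(b_j(v-\pi_jv)\big).
\end{equation}

A function $\phi\in H^1(D_j)$ with mean value $m_\phi$ satisfies the scaled
Poincar\'e inequality
\begin{equation}\label{eq:poinc}
H^{-1}\|\phi-m_\phi\|_{0,D_j}+H^{-1/2}\|\phi-m_\phi\|_{0,\partial D_j}
\lesssim\|\nabla\phi\|_{0,D_j}.
\end{equation}
If $\phi\in\Hs_j$, then $\B_j(\phi,b_j)=0$ and \eqref{eq:poinc} give
$|m_\phi|\,|k^2\int_{D_j}b_j+\ii k\int_\Gamma b_j|\lesssim\|\nabla\phi\|_{0,D_j}$.
As $k\int_\Gamma b_j\sim\theta$, we get
$H^{-1}\|\phi\|_{0,D_j}\lesssim\theta^{-1}\|\nabla\phi\|_{0,D_j}$. By
\eqref{eq:P} with weight $b_j$, it follows that $\rho\lesssim\varepsilon/\theta$.

\emph{Step 2: the function $v$.} Take $v=\sum_jE_j1$. The terms have disjoint
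supports and $\|E_j1\|^2\sim H/h=\theta/(kh)$, so $\|v\|^2\sim h^{-1}$. The
functions $u_j=1-\pi_jv$ on $D_j$ are translates of each other. Let $m$ be their
common mean value. By \eqref{eq:imp},
$\|\nabla u_j\|_{0,D_j}\lesssim\theta^{1/2}(kh)^{-1}$. Taking $w=1$ in
\eqref{eq:local} gives
\[
-k^2\int_{D_j}u_j-\ii k\int_{\partial D_j}u_j=\B_j(1,1)-\B(E_j1,E_j1).
\]
The real part of the right-hand side is $-\|\nabla E_j1\|_0^2+O(\theta^2)$, whose
modulus is $\sim\theta/(kh)$. By \eqref{eq:poinc}, the modulus of the left-hand
side is $\lesssim\theta|m|+\theta^{3/2}(kh)^{-1}$. Since $\theta$ is small,
$|m|\gtrsim(kh)^{-1}$, and so
$\|\nabla u_j\|_{0,D_j}\lesssim\theta^{1/2}|m|$. Summing \eqref{eq:poinc} over
the $O(H^{-1})$ indices $j$, we find that $y$ in \eqref{eq:eps} satisfies
\begin{equation}\label{eq:y}
\|y-mb\|_{0,\Gamma}\lesssim\theta^{1/2}|m|,\qquad|m|\gtrsim(kh)^{-1}.
\end{equation}

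\emph{Step 3: an adjoint wave.} Fix a smooth cutoff
$\eta(x)=\eta_1(x_1)\eta_2(x_2)$ that equals $1$ on
$[0,\frac14]\times[\frac18,\frac78]$ and vanishes near the three sides other than
$\{x_1=0\}$. Put $z=\eta\,\mathrm e^{\ii kx_1}$ and $f=-\Delta z-k^2z$. Then
$\|f\|_0\lesssim k$, and $f$ vanishes on the supports of $v$ and $y$. Since
$\partial_nz+\ii kz=0$ on $\Gamma$, we have $\B(w,z)=(w,f)$ for all
$w\in H^1(\Omega)$.

Let $z_h\in U_h$ and $\widetilde z\in S^0$ be the Galerkin solutions of this
adjoint problem, with $h$ so small that $\|z-z_h\|\le1$. By \eqref{eq:trace},
$\|z_h\|_{0,\Gamma}\lesssim1$. By \eqref{eq:sym},
$\B(z_h,w)=(f,w)-2\ii k(z_h,w)_\Gamma$ for $w\in U_h$. We apply
Section~\ref{sec:theory} to the original decomposition. From \eqref{eq:dir} and
\eqref{eq:trace},
\[
\sigma(z_h)\lesssim H\|f\|_0+H^{1/2}k\lesssim(\theta k)^{1/2}.
\]
Theorem~\ref{thm:qo}(i) and \eqref{eq:dist}, with zero tolerance, give
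$\|z_h-\widetilde z\|\lesssim(\theta k)^{1/2}$. For $k\ge\theta^{-1}$,
\eqref{eq:trace} now yields $\|z-\widetilde z\|_{0,\Gamma}\lesssim\theta^{1/2}$.

\emph{Step 4: the lower bound.} Using in turn $(y,f)=0$, the definitions of
$\widetilde z$ and $\pi_{S^0}$, and then \eqref{eq:sym} with \eqref{eq:harm}, we
obtain
\[
(y-\pi_{S^0}y,f)=-\B(\pi_{S^0}y,\widetilde z)=-\B(y,\widetilde z)
=2\ii k(y,\widetilde z)_\Gamma .
\]
Since $z=1$ on $\Gamma\cap\operatorname{supp}b$, \eqref{eq:y} and Step~3 give
$(y,\widetilde z)_\Gamma=m\int_\Gamma b+O(\theta^{1/2}|m|)$, where
$\int_\Gamma b\sim1$. By \eqref{eq:eps}, for all sufficiently small
$\varepsilon$,
\[
|((I-G)v,f)|\gtrsim\varepsilon k|m|\gtrsim\varepsilon h^{-1}
\gtrsim\theta\rho\,h^{-1/2}\|v\| .
\]
As $|(w,f)|\lesssim\|w\|$ for all $w$, this proves \eqref{eq:lower}. Also
$\rho>0$, because $y\ne0$. Finally, $r_1=(1-\alpha)v+\alpha(I-G)v$ for a scalar
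$\alpha$, and $\alpha\to1$ as $\varepsilon\to0$ because $G\to I$. Since
$(v,f)=0$, the same argument applies to $r_1$.
\end{proof}

In this example the resolution conditions hold with any prescribed thresholds,
once $\theta$ and $\varepsilon$ are small. Lemma~\ref{lem:coer} allows
$kC_{\mathtt{stab},i}\sim1$, so \eqref{eq:old} is
$\lesssim\theta^{-3/2}(kh)^{-1/2}\rho$. For fixed $\theta$, the lower bound
\eqref{eq:lower} exceeds this by a factor of order $k^{1/2}\sim\sqrt\kappa$. Thus
\cite[Corollary~2.21 and Theorem~3.8]{MASZ} fail for the Galerkin projection onto
$S_n$, and $Q$ in \eqref{eq:main} has the correct order. In view of \eqref{eq:T},
the step that fails is the $k$-independent quasi-optimality asserted in
\cite[Theorem~2.20]{MASZ}.

\section{Conclusions}\label{sec:concl}
Under Assumptions~\ref{ass:infsup} and~\ref{ass:res}, the convergence of the
MS-GFEM based RAS preconditioner follows from one local coercivity estimate, an
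eigenfunction expansion and Schatz's argument. The rate stated in \cite{MASZ}
holds when the coarse space is closed under complex conjugation. Otherwise it
holds with an extra factor $\sqrt\kappa$, which cannot be removed in general.

The example uses a partition of unity designed for the purpose. It concerns the
worst case allowed by the hypotheses and does not contradict the numerical
results of \cite{MASZ}. We have not determined whether the loss occurs for the
decompositions used in practice, or whether it persists in the asymptotic
convergence factor.

\begin{thebibliography}{99}\small
\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton, \emph{Optimal local approximation
spaces for generalized finite element methods with application to multiscale
problems}, Multiscale Model. Simul., 9 (2011), pp.~373--406.
\bibitem{HkGenEO} T.~Chaumont-Frelet, V.~Dolean, M.~Fry, I.~G.~Graham, and
M.~Langer, \emph{Spectral coarse spaces based on indefinite operators: the
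$H_k$-GenEO method}, arXiv:2605.31552.
\bibitem{CHW} Y.~Chen, T.~Y.~Hou, and Y.~Wang, \emph{Exponentially convergent
multiscale methods for high frequency heterogeneous Helmholtz equations},
arXiv:2105.04080.
\bibitem{FGLL} S.~Fu, S.~Gong, G.~Li, and Y.~Liao, \emph{Robust edge multiscale
space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems},
arXiv:2610.41095.
\bibitem{GS} J.~Galkowski and E.~A.~Spence, \emph{Convergence theory for
two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems},
arXiv:2501.11060.
\bibitem{GSZ} I.~G.~Graham, E.~A.~Spence, and J.~Zou, \emph{Domain decomposition
with local impedance conditions for the Helmholtz equation with absorption},
SIAM J. Numer. Anal., 58 (2020), pp.~2515--2543.
\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains},
Pitman, Boston, 1985.
\bibitem{HL} Q.~Hu and Z.~Li, \emph{A novel coarse space applying to the weighted
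Schwarz method for Helmholtz equations}, arXiv:2402.06905.
\bibitem{MAS} C.~Ma, C.~Alber, and R.~Scheichl, \emph{Wavenumber explicit
convergence of a multiscale generalized finite element method for heterogeneous
Helmholtz problems}, SIAM J. Numer. Anal., 61 (2023), pp.~1546--1584.
\bibitem{MASZ} C.~Ma, C.~Alber, R.~Scheichl, and Y.~Zhang, \emph{Two-level
restricted additive Schwarz preconditioner based on multiscale spectral
generalized FEM for heterogeneous Helmholtz problems}, arXiv:2409.06533.
\bibitem{NP} F.~Nataf and E.~Parolin, \emph{Coarse spaces for non-symmetric
two-level preconditioners based on local extended generalized eigenproblems},
arXiv:2404.02758.
\bibitem{Schatz} A.~H.~Schatz, \emph{An observation concerning Ritz--Galerkin
methods with indefinite bilinear forms}, Math. Comp., 28 (1974), pp.~959--962.
\bibitem{GenEO} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and
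R.~Scheichl, \emph{Abstract robust coarse spaces for systems of PDEs via
generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014),
pp.~741--770.
\bibitem{SMS} A.~Strehlow, C.~Ma, and R.~Scheichl, \emph{Fast-convergent
two-level restricted additive Schwarz methods based on optimal local
approximation spaces}, arXiv:2408.16282.
\end{thebibliography}

\end{document}
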